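# Purely Private Covering Semidefinite and Symmetric Cone Programs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covering semidefinite programs over $r\times r$ matrices in which each constraint is one person's record. Song, Xue and Zhang [NeurIPS 2025] gave an $(\epsilon,\delta)$-private solver that violates $\widetilde O(r\cdot\mathrm{OPT}^2/(\epsilon\alpha^2))$ constraints by more than $\alpha$. It enumerates a net of exponential size and needs $\mathrm{OPT}$ to be public. We give a *purely* $\epsilon$-private solver that runs in worst-case polynomial time, is not told $\mathrm{OPT}$, and violates $\widetilde O(r/(\epsilon\alpha^3))+O(\epsilon^{-1}\log\log\mathrm{OPT})$ constraints. For small constant $\alpha$, the first term is optimal up to logarithmic factors and the second is necessary. With $\delta>0$, the same method violates $\widetilde O(\sqrt{r\cdot\mathrm{OPT}}/(\epsilon\alpha^2))$ constraints. Both results extend to all symmetric cones. Our main tool is a nonlinear inverse power method whose steps are log-concave exponential mechanisms.

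## 1 Introduction

In many convex programs each constraint comes from one individual, and publishing the solution can expose that individual. Hsu, Roth, Roughgarden and Ullman [HRRU14] showed that a differentially private solver must give up some constraints. Their number is the basic measure of its quality. Song, Xue and Zhang [SXZ25] bounded this number for the covering semidefinite program (SDP)

$$
\mathrm{OPT}=\min\{\operatorname{Tr}X:\ X\succeq0,\ \langle A_i,X\rangle\ge1\ \ \forall i\in[m]\},\qquad 0\preceq A_i\preceq I_r,
$$

and for covering symmetric cone programs (SCPs) over simple Euclidean Jordan algebras. They asked whether a bound linear in $r$ can be logarithmic in $\mathrm{OPT}/\alpha$, and whether $\mathrm{OPT}$ can be estimated privately at small cost.

There is also a computational obstacle. The exponential mechanism over the convex feasible region is efficient, but it pays for $r^2$ dimensions. Over low-rank matrices it pays for about $r$ dimensions, but that set is not convex.

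We overcome this obstacle and answer both questions. (1) Our main result is a polynomial-time solver with pure privacy whose violation count is nearly linear in $r$. The unknown optimum enters only through an additive $\log\log\mathrm{OPT}$ term. (2) Under approximate privacy, the same solver improves the factor $r\cdot\mathrm{OPT}^2$ of [SXZ25] to $\sqrt{r\cdot\mathrm{OPT}}$. (3) Both results hold over every Euclidean Jordan algebra, simple or not. Short lower bounds complete the picture: in particular, a bound linear in $r$ cannot be logarithmic in $1/\alpha$.

| Result | $\epsilon\times$ violations, up to logarithms | Privacy | Time |
|---|---|---|---|
| [SXZ25] | $r\cdot\mathrm{OPT}^2/\alpha^2$ | approximate | exponential in $r$ |
| [CZ26] | $r^3$ | approximate | polynomial |
| [BST14] on the hinge loss | $r^2/\alpha$ | pure | polynomial |
| **Theorem 5.1** | $r/\alpha^3$ | **pure** | **polynomial** |
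| Theorem 5.2 | $\min\{\sqrt{r\cdot\mathrm{OPT}}/\alpha^2,\ r/\alpha^{5/2}\}$ | approximate | polynomial |
| Lower bound, Theorem C.1 | $\min\{r/\alpha^2,\ r^2\}$ at $\mathrm{OPT}=\Theta(r)$ | either | any |

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes definitions. Section 4 presents the solver, Section 5 states its consequences, and Section 6 lists open problems. Appendix A collects facts on log-concave distributions. Appendix B proves the upper bounds and Appendix C the lower bounds.

## 2 Related Work

**Private Linear and Conic Programming.** Private linear programming was developed further through rescaled perceptrons [KMM+25, ENNV25]. Ene, Nguyen, Nguyen and Vladu [ENNV26] treat positive linear programs. They truncate large coefficients to obtain bounds free of $\mathrm{OPT}$, and note that $\mathrm{OPT}$ can be guessed at a logarithmic cost. Chu and Zhang [CZ26] solve general SCPs of ambient dimension $k$ in polynomial time with $\widetilde O(k^{3/2}/\epsilon)$ violations. Their dependence on $1/\alpha$ is logarithmic, so their bound is better than ours at very high accuracy.

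One can also privately minimize the hinge loss $\sum_i(1-\langle A_i,X\rangle)_+$. This gives $\widetilde O(r^2/(\epsilon\alpha))$ violations with pure privacy [BST14], and $\widetilde O(r\cdot\mathrm{OPT}/(\epsilon\alpha))$ with approximate privacy [TTZ14]. At constant $\alpha$ and $\mathrm{OPT}=r$, all these bounds are at least quadratic in $r$.

**Efficient Pure Privacy.** Hopkins, Kamath and Majid [HKM22] make the exponential mechanism efficient through convex relaxations. Chen, Sridharan and Steurer [CSS26] avoid paying for the dimension of the relaxation in several low-rank and sparse problems, by sampling and decoding a linear sketch. We have the same aim, but the optimal solutions of a covering SDP can have full rank, and our method is different.

Our privacy proof borrows three ideas. Gupta et al. [GLM+10] charge a record only for the coverage it receives. Ghazi et al. [GKK+24] observed that subsampling turns a one-sided privacy guarantee into pure privacy. Mixing with a uniform distribution removes sampling error [BV18].

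**Positive SDPs and Sampling.** Exponential weights and width-independent analyses are classical for positive programs [You01, ALO16]. Like [BM03], we work with a factor of the solution. Our inner loop is related to the noisy power method [HP14], and each of its steps is a restricted Gaussian oracle in the sense of [LST21]. To our knowledge, its analysis in Lemmas B.3 and B.4 is new.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $z_+=\max\{z,0\}$. Logarithms are natural. The notation $\widetilde O$ hides powers of the logarithms of the dimension, $\bar m$, $1/\alpha$, $1/\beta$ and, when $\delta>0$, $1/\delta$. As in [CZ26], we count real arithmetic operations. Elementary functions and uniform, Gaussian and Laplace samples have unit cost.

### 3.2 Euclidean Jordan Algebras and Covering Programs

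A Euclidean Jordan algebra (EJA) $\mathcal J$ has a trace, an inner product $\langle x,x'\rangle=\operatorname{Tr}(x\circ x')$, and a self-dual cone of squares $\mathcal K$. It is a direct sum of simple algebras. Each summand is a spin factor, the Albert algebra, or the algebra of $r\times r$ Hermitian matrices over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ [FK94].

**Definition 3.1 (Covering SCP).** A covering SCP minimizes $\operatorname{Tr}x$ over $x\in\mathcal K$ subject to $\langle a_i,x\rangle\ge1$ for $i\in[m]$, where every $a_i$ has its eigenvalues in $[0,1]$. An *$(\alpha,s)$-solution* is a point $x\in\mathcal K$ with $\operatorname{Tr}x\le\mathrm{OPT}$ such that at most $s$ constraints have $\langle a_i,x\rangle<1-\alpha$.

Real symmetric matrices give the covering SDP. Every nonempty instance has $\mathrm{OPT}\ge1$. If $\mathrm{OPT}$ is public, adding a multiple of the identity makes the trace exactly $\mathrm{OPT}$, which is the guarantee of [SXZ25].

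### 3.3 Differential Privacy

As in [SXZ25], a public number $\bar m$ bounds the number of constraints.

**Definition 3.2 (High sensitivity constraint privacy).** Two instances, feasible or not, are neighbors if one arises from the other by adding a constraint. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is purely private, or $\epsilon$-private, if $\delta=0$.

We use post-processing, basic adaptive composition, and the sparse vector technique.

**Lemma 3.3 ([DR14, Theorem 3.23]).** Let $d_0,d_1,\dots$ be queries of sensitivity $\Delta$, and let $t_0,t_1,\dots$ be public. Draw independent $\nu\sim\mathrm{Lap}(2\Delta/\epsilon)$ and $\nu_j\sim\mathrm{Lap}(4\Delta/\epsilon)$. Releasing the first $j$ with $d_j+\nu_j\le t_j+\nu$ is $\epsilon$-private.

## 4 A Width-Independent Framework for Private Covering

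We build the solution from rank-one pieces $gg^\top$. Rewarding $g$ linearly in $g^\top A_ig$, as in [SXZ25], gives a single record an influence proportional to $\mathrm{OPT}$. We instead let each record's reward saturate. The resulting distribution is not log-concave in general, so the algorithm must keep itself in states where it is.

Fix $\alpha,\beta\in(0,1)$ and put

$$
\gamma=\frac1{\lceil14/\alpha\rceil},\qquad L=\Big\lceil C_0\log\frac{2\bar mr}{\gamma\beta}\Big\rceil .
$$

When $\delta>0$, replace $\beta$ by $\beta\delta$ in $L$. Here $C_0$ is a sufficiently large absolute constant. In particular, each of the finitely many fixed polynomials in $\bar m,r,1/\gamma,1/\beta,L$ (and $1/\delta$) that occur below is at most $e^{L/4}$. Set

$$
\eta=\frac{\gamma}{16L},\quad R=\frac{L(1+1/\gamma)}{\eta},\quad K=9000L^6,\quad T=RK,\quad N=L^2T,\quad \Gamma=\frac{2L^4}{\gamma}.
$$

Thus $R$ is an integer and $T=\Theta(L^8/\gamma^2)$. Define a weight, a length scale and a reward by

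$$
y(z)=\begin{cases}e^z,&z\le0,\\1+\log(1+z),&z>0,\end{cases}\qquad \ell(z)=1+z_+,\qquad \phi(z,q)=y(z)\,\ell(z)\,\psi\Big(\frac q{\ell(z)}\Big),
$$

where $\psi(u)=\frac13\big(1-(1-u)_+^3\big)$. The function $\psi$ is concave, nondecreasing and $C^2$, with $\psi(0)=0$.

The solver receives a public number $0<\theta\le e^L$ and $m\le\bar m$ matrices $B_i\succeq0$ with $\|B_i\|\le r/\gamma$. Its *state* consists of one number $z_i$ per constraint, which measures how far that constraint is behind schedule. A state determines $y_i=y(z_i)$, $\ell_i=\ell(z_i)$, and

$$
M=\sum_iy_iB_i,\qquad f_i(g)=\phi(z_i,g^\top B_ig),\qquad f=\sum_if_i .
$$

For $h\in\mathbb R^r$ it also determines the density

$$
\pi_h(g)\ \propto\ \exp\Big(\theta\Big[\langle h,g\rangle-\tfrac12\|g\|^2+\tfrac12f(g)\Big]\Big).
$$

The state is *safe* if $M\preceq(1-\gamma)I$.

> **Algorithm 1: Covering by nonlinear inverse iteration.**
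>
> 1. Set $z_i\gets-L$ for all $i$.
> 2. Run $R$ *phases*. In each phase, run the following *round* $K$ times, and then set $z_i\gets z_i+\eta$ for all $i$.
>    - If the state is not safe, return $\bot$.
>    - Set $h_1\gets0$. For $j=1,\dots,L$, draw $g_{j,1},\dots,g_{j,L}$ independently from $\pi_{h_j}$, and set $h_{j+1}\gets2\gamma g_{j,1}$.
>    - Set $Y\gets L^{-2}\sum_{j,t}g_{j,t}g_{j,t}^\top$, and $z_i\gets z_i-\langle B_i,Y\rangle$ for all $i$.
> 3. Return the $r\times N$ matrix $G$ whose columns are all the sampled vectors, multiplied by $\sqrt{\gamma/L^3}$.

In a safe state, $\pi_h$ is strongly log-concave and can be sampled efficiently. The main task is to show that the rounds make room for the next increase of the weights.

Without saturation, one step would multiply the current vector by $2\gamma(I-M)^{-1}$ and add noise. Every direction whose eigenvalue is near $1-\gamma$ would then nearly double at each step. This cannot continue for $L$ steps, because the total reward is bounded. So saturation must occur in every such direction. Saturated constraints have received coverage, so their weights fall, and the large eigenvalues of $M$ fall with them.

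The safety test reads private data without noise. It is nevertheless compatible with pure privacy, because adding a constraint can only increase $M$. This monotonicity preserves a one-sided bound on likelihood ratios, and subsampling supplies the other side.

## 5 Private Covering Symmetric Cone Programming

### 5.1 Covering Semidefinite Programs

**Theorem 5.1 (Informal version of Theorem B.10).** There is an $\epsilon$-private polynomial-time algorithm that is not given $\mathrm{OPT}$ and, with probability at least $1-\beta$, finds an $(\alpha,s)$-solution of a feasible covering SDP with

$$
s=\widetilde O\Big(\frac r{\epsilon\alpha^3}\Big)+O\Big(\frac1\epsilon\log\frac{\log(4\,\mathrm{OPT})}\beta\Big).
$$

By Theorem C.1, pure privacy forces $\Omega(r/\epsilon)$ violations even when $\mathrm{OPT}=1$. It also forces the $\log\log\mathrm{OPT}$ term when $\mathrm{OPT}$ is unknown. For small $\alpha\ge r^{-1/2}$, the first term is within a factor $\widetilde O(1/\alpha)$ of the best worst-case bound of any private algorithm, whatever its running time.

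**Theorem 5.2 (Informal version of Theorem B.11).** Under $(\epsilon,\delta)$-privacy, the first term in Theorem 5.1 can be replaced by

$$
\widetilde O\Big(\frac{\sqrt{r\cdot\min\{\mathrm{OPT},\,r/\alpha\}}}{\epsilon\alpha^2}\Big).
$$

This follows by running Algorithm 1 with a different $\theta$ and showing that the privacy loss concentrates.

### 5.2 General Symmetric Cones

For a simple EJA, the bound of [SXZ25] is $\widetilde O(k_C\,\mathrm{OPT}^2/(\epsilon\alpha^2))$. Here $k_C$ is the dimension of the set of multiples of primitive idempotents. For a general EJA, let $k_C$ be the sum of these dimensions over its simple summands.

**Theorem 5.3 (Informal version of Theorem B.12).** Theorems 5.1 and 5.2 hold for covering SCPs over every EJA, with $k_C$ in place of $r$.

## 6 Conclusion

At constant accuracy, covering SDPs can be solved in polynomial time and with pure privacy while violating a nearly optimal number of constraints.

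Three limitations remain. (1) Our pure bound has $\alpha^{-3}$ where the lower bound has $\alpha^{-2}$, and we do not know the right exponent for efficient algorithms. (2) Our logarithmic factors are much larger than those of [SXZ25], so the improvement is asymptotic. (3) The analysis uses positivity of the constraints throughout, and it does not address general SCPs at high accuracy.

# Appendix

## A More Preliminaries

**Lemma A.1 (Strongly log-concave distributions).** Let $g\in\mathbb R^r$ have density proportional to $e^{-W}$, where $W$ is $C^2$. Suppose $\mu I\preceq Q\preceq\nabla^2W\preceq\mu'I$ everywhere, for a fixed matrix $Q$ and some $\mu>0$. Let $F$ be $C^1$ and Lipschitz.

- (a) $(\mathbb E\nabla^2W)^{-1}\preceq\operatorname{Cov}(g)\preceq Q^{-1}$, and $\operatorname{Var}F\le\mu^{-1}\mathbb E\|\nabla F\|^2$.
- (b) $\mathbb E[F^2\log F^2]-\mathbb E[F^2]\log\mathbb E[F^2]\le2\mu^{-1}\mathbb E\|\nabla F\|^2$.
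- (c) $\mathbb E\exp((W-\min W)/2)\le2^r$.
- (d) For every $B\succeq0$, we have $\Pr[g^\top Bg\ge\frac12\mathbb E\,g^\top Bg]\ge c_0$, where $c_0>0$ is absolute.
- (e) One can sample $g$ within total variation distance $\xi$ using a number of operations and evaluations of $W,\nabla W$ that is polynomial in $r$, $\mu'/\mu$, $\log(1/\xi)$ and $\log(2+\|\nabla W(0)\|^2/\mu)$.

*Proof.* The upper bounds in (a) follow from the Brascamp–Lieb inequality, and (b) is the Bakry–Émery logarithmic Sobolev inequality [BGL14]. The lower bound in (a) is the Cramér–Rao inequality. Indeed, integration by parts gives $\mathbb E[\nabla W\,(g-\mathbb Eg)^\top]=I$ and $\mathbb E[\nabla W\nabla W^\top]=\mathbb E\nabla^2W$, and we take a Schur complement in the covariance of $(g,\nabla W)$.

For (c), translate so that $W(0)=\min W=0$. Convexity gives $W(2u)\ge2W(u)$, so $\int e^{-W/2}=2^r\int e^{-W(2u)/2}\,du\le2^r\int e^{-W}$.

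For (d), Borell's lemma [BGVV14, Theorem 2.4.6] for the seminorm $\|B^{1/2}g\|$ gives $\mathbb E(g^\top Bg)^2\le C(\mathbb E\,g^\top Bg)^2$. Now apply the Paley–Zygmund inequality.

For (e), approximate the mode by gradient descent and run the Metropolis-adjusted Langevin algorithm [DCWY19]. ∎

**Lemma A.2.** If $0\preceq P'\preceq P$ and $k\ge2$ is an integer, then $\operatorname{Tr}(P')^k\le\operatorname{Tr}(P^{k-1}P')$.

*Proof.* Let $u$ be a unit eigenvector of $P'$ with eigenvalue $\lambda$. By Jensen's inequality, $u^\top P^{k-1}u\ge(u^\top Pu)^{k-1}\ge\lambda^{k-1}$. Multiply by $\lambda$ and sum over an eigenbasis. ∎

## B High Sensitivity Constraint Private Covering Programs

### B.1 Solving Covering SDPs with Nonlinear Inverse Iteration

Since $R\eta=L+L/\gamma$, every state of Algorithm 1 has $z_i\le L/\gamma$. Let $\Phi(z)=\int_{-\infty}^zy(u)\,du$.

**Lemma B.1 (Weights and rewards).** For $z\le L/\gamma$ and $q\ge0$:

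- (a) $y(z)\le L$ and $y(z+\eta)\le e^\eta y(z)$.
- (b) $0\le\phi(z,q)\le\Phi(z)-\Phi(z-q)$.
- (c) $y(z)-y(z-q)\ge\frac{y(z)}{eL}\min\{q/\ell(z),1\}$.

*Proof.* Part (a) follows from $1+\log(1+L/\gamma)\le L$ and $y'\le y$.

For (b), write $\ell=\ell(z)$. Since $\partial_q\phi=y(z)(1-q/\ell)_+^2$, it suffices to show $y(z)(1-q/\ell)\le y(z-q)$ for $q<\ell$. For $z\le0$, this is $1-q\le e^{-q}$. For $z>0$, it holds because $y(u)/(1+u)$ is nonincreasing on $(-1,\infty)$. Its derivative is $ue^u/(1+u)^2$ for $u\le0$, and $-\log(1+u)/(1+u)^2$ for $u>0$.

For (c), it suffices to show $y'\ge y(z)/(eL\ell)$ on $[z-\ell,z]$. For $z\le0$, we have $y'\ge e^{z-1}$ there. For $z>0$, the interval is $[-1,z]$, on which $y'\ge1/(e\ell)$, and $y(z)\le L$. ∎

Suppose a round changes $z_i$ to $z_i'$. Concavity of $\phi(z_i,\cdot)$ and part (b) give

$$
\frac1{L^2}\sum_{j,t}f_i(g_{j,t})\le\phi(z_i,\langle B_i,Y\rangle)\le\Phi(z_i)-\Phi(z_i').\tag{1}
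$$

**Lemma B.2 (Curvature and size).** Consider a round that starts in a safe state.

- (a) The Hessian of $-\log\pi_h$ is $\theta(I-M+H(g))$, where
$$
0\preceq H(g)\preceq6\sum_iy_i\min\{g^\top B_ig/\ell_i,\,1\}\,B_i .
$$
In particular, this Hessian lies between $\theta\gamma I$ and $6\theta I$.
- (b) Each vector $g$ drawn in the round satisfies $\gamma\theta\,\mathbb E\|g\|^2<4^L/64$. With probability at least $1-e^{-L}$, it also satisfies
$$
(1-2\gamma)\|g\|^2\le f(g)+8rL/\theta.\tag{2}
$$

*Proof.* (a) With $u_i=g^\top B_ig/\ell_i$, differentiation gives

$$
H(g)=\sum_iy_i\Big[(1-\psi'(u_i))B_i+\frac{2|\psi''(u_i)|}{\ell_i}B_igg^\top B_i\Big].
$$

Now use $B_igg^\top B_i\preceq(g^\top B_ig)B_i$, together with $0\le1-\psi'(u)\le2\min\{u,1\}$ and $2u|\psi''(u)|\le4\min\{u,1\}$.

(b) Let $\mathcal E(g)=\frac12\big((1-2\gamma)\|g\|^2-f(g)\big)$. Completing the square gives

$$
\pi_{2\gamma g'}(g)\propto\exp\big(-\theta[\mathcal E(g)+\gamma\|g-g'\|^2]\big).
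$$

The bracket is at least $\mathcal E(g)$, and its minimum is at most $\mathcal E(g')$. By Lemma A.1(c), the expectation of $\exp(\theta(\mathcal E(g)-\mathcal E(g'))/2)$ given $g'$ is at most $2^r$. Each vector is reached from $0$ in at most $L$ such steps, and $\mathcal E(0)=0$. Hence $\mathbb E\,e^{\theta\mathcal E(g)/2}\le2^{rL}$.

Markov's inequality gives $\Pr[\theta\mathcal E(g)>4rL]\le e^{-L}$, which proves (2). Jensen's inequality gives $\mathbb E\,\mathcal E(g)\le2rL/\theta$. Since $f\le\bar mL^2/\gamma$ and $\theta\le e^L$,

$$
\gamma\theta\,\mathbb E\|g\|^2\le8rL+2\theta\bar mL^2<4^L/64.\qquad∎
$$

In a safe state, define

$$
P=\gamma(I-M)^{-1},\qquad\Delta(h)=P-\gamma\theta\operatorname{Cov}(\pi_h).
$$

By Lemmas A.1(a) and B.2(a), we have $0\preceq\Delta(h)\preceq P\preceq I$. The matrix $\Delta(h)$ measures the covariance lost to saturation. The next lemma shows that this loss is noticeable in every direction where $P$ is close to $1$.

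**Lemma B.3 (Saturation in every top direction).** Consider a round that starts in a safe state. Let $v$ be a unit eigenvector of $P$ with eigenvalue $\rho\ge1-1/(2L)$. Then some $j\in[L]$ satisfies

$$
\mathbb E\,v^\top\Delta(h_j)v\ge\frac1{64L^2}.
$$

*Proof.* Write $g_j=g_{j,1}$ and $d_j=\mathbb E\,v^\top\Delta(h_j)v$.

*Step 1: a variance bound for the chain.* We claim that every $C^1$ Lipschitz function $F$ satisfies

$$
\operatorname{Var}F(g_j)\le\frac{4^j-1}{3\theta\gamma}\,\mathbb E\|\nabla F(g_j)\|^2.\tag{3}
$$

For $j=1$ this is Lemma A.1(a). For the inductive step, let $\bar F(u)$ be the mean of $F$ under $\pi_{2\gamma u}$. Its gradient is $2\gamma\theta\operatorname{Cov}(F(g),g)$, where $g\sim\pi_{2\gamma u}$. By Cauchy–Schwarz and Lemma A.1(a),

$$
\|\nabla\bar F(u)\|^2\le4\gamma^2\theta^2\,\operatorname{Var}(F(g))\,\|\operatorname{Cov}(g)\|\le4\,\mathbb E_{\pi_{2\gamma u}}\|\nabla F\|^2 .
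$$

So $\bar F$ is again $C^1$ and Lipschitz. The law of total variance gives

$$
\operatorname{Var}F(g_{j+1})=\mathbb E\operatorname{Var}(F(g_{j+1})\mid g_j)+\operatorname{Var}\bar F(g_j)\le\Big(\frac1{\theta\gamma}+4\cdot\frac{4^j-1}{3\theta\gamma}\Big)\mathbb E\|\nabla F(g_{j+1})\|^2 ,
$$

which is (3) for $j+1$.

*Step 2: comparison with the linear iteration.* Define

$$
F_v(u)=2\rho\,v^\top u-\mathbb E_{g\sim\pi_{2\gamma u}}[v^\top g].
$$

Then $\nabla F_v(u)=2\Delta(2\gamma u)v$. Since $0\preceq\Delta\preceq I$, we get $\|\nabla F_v(u)\|^2\le4v^\top\Delta(2\gamma u)v$.

The function $f$ is even, so $F_v$ is odd and each $g_j$ has a symmetric law. Thus $\mathbb EF_v(g_j)=0$, and for $j<L$ inequality (3) gives

$$
\mathbb E\,F_v(g_j)^2\le\frac{4^{j+1}d_{j+1}}{3\theta\gamma}.
$$

*Step 3: growth.* Let $w_j=2^{-j}\big(\theta\gamma\,\mathbb E(v^\top g_j)^2\big)^{1/2}$. By the definition of $F_v$,

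$$
\mathbb E[v^\top g_{j+1}\mid g_j]=2\rho\,v^\top g_j-F_v(g_j).
$$

Conditional Jensen and the triangle inequality in mean square give $w_{j+1}\ge\rho w_j-\sqrt{d_{j+1}/3}$. Also $w_1=\frac12\sqrt{\rho-d_1}$.

Suppose that every $d_j<1/(64L^2)$. Then $w_1\ge0.4$. Since $\rho^{L-1}\ge1/2$, we obtain $w_L\ge0.2-1/(8\sqrt3)>1/8$. Hence $\gamma\theta\,\mathbb E\|g_L\|^2>4^L/64$, contradicting Lemma B.2(b). ∎

**Lemma B.4 (One phase).** If a phase starts in a safe state, then with probability at least $1-2re^{-L}$ it ends with $M\preceq(1-\gamma-2\eta)I$.

*Proof.* Weights do not increase during the rounds, so every round of the phase starts in a safe state. Fix one round and its starting state. Primes denote values after the round. Always $P'\preceq P$.

Let $q_{ij}$ and $H_j$ be the means of $g^\top B_ig$ and $H(g)$ under $\pi_{h_j}$. Let $\mathcal G$ be the event that, for all $i$ and $j$, some $t$ has $g_{j,t}^\top B_ig_{j,t}\ge q_{ij}/2$. By Lemma A.1(d) and the choice of $C_0$,

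$$
\Pr[\mathcal G^c]\le\bar mL(1-c_0)^L\le\frac1{128L^2}.
$$

On $\mathcal G$ we have $\langle B_i,Y\rangle\ge q_{ij}/(2L^2)$ for all $i,j$. Put $c_1=1/(33L^3)$. Lemma B.1(c), Lemma B.2(a) and concavity of $\min\{\cdot,1\}$ then give, for every $j$,

$$
M-M'\succeq\frac1{2eL^3}\sum_iy_i\min\{q_{ij}/\ell_i,1\}B_i\succeq c_1H_j .
$$

Matrix inversion is operator decreasing and operator convex. Therefore, on $\mathcal G$,

$$
P'\preceq\gamma(I-M+c_1H_j)^{-1}\preceq(1-c_1)P+c_1\gamma(I-M+H_j)^{-1}\preceq P-c_1\Delta(h_j).
$$

The last step uses the lower bound on the covariance in Lemma A.1(a).

Let $v$ be a unit eigenvector of $P$ with eigenvalue $\rho\ge1-1/(2L)$, and take $j$ from Lemma B.3. Since $\Delta\preceq I$,

$$
\mathbb E\,v^\top(P-P')v\ge c_1\Big(\frac1{64L^2}-\Pr[\mathcal G^c]\Big)\ge c:=\frac1{4224L^5}.
$$

So $\mathbb E\,v^\top P'v\le(1-c)\rho$. Take $k=4L^2$. Every smaller eigenvalue of $P$ has $k$-th power at most $e^{-2L}$. We apply Lemma A.2 and expand the trace in an eigenbasis of $P$ to get

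$$
\mathbb E\operatorname{Tr}(P')^k\le(1-c)\operatorname{Tr}P^k+c\,re^{-2L}.
$$

At the start of the phase $\operatorname{Tr}P^k\le r$, and $cK\ge2L$. So after $K$ rounds, $\mathbb E\operatorname{Tr}P^k\le2re^{-2L}$. By Markov's inequality, $\|P\|\le e^{-1/(4L)}$ with probability at least $1-2re^{-L}$.

In that case $I-M\succeq\gamma(1+\frac1{4L})I=(\gamma+4\eta)I$. By Lemma B.1(a), the closing increase of the $z_i$ multiplies each weight by at most $e^\eta\le1+2\eta$. This proves the lemma. ∎

**Theorem B.5 (Utility of Algorithm 1).** Let $\mathrm{OPT}_B\in[0,\infty]$ be the covering optimum of the matrices $B_i$. On every input, the following hold together with probability at least $1-e^{-L/2}$.

- (a) $M\preceq(1-\gamma-2\eta)I$ throughout. In particular, a matrix $G$ is returned.
- (b) $(1-2\gamma)\|G\|_F^2\le(1+2\gamma)\min\{\mathrm{OPT}_B,\bar mL\}+8\gamma rT/\theta$.
- (c) If $X^\circ\succeq0$ satisfies $\langle B_i,X^\circ\rangle\ge1$ for all $i$ in a set $\mathcal I$, then at most $\operatorname{Tr}X^\circ$ indices $i\in\mathcal I$ have $\langle B_i,GG^\top\rangle<1$.

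*Proof.* Initially $\|M\|\le e^{-L}\bar mr/\gamma\le1/2$. By Lemmas B.4 and B.2(b), part (a) holds and all sampled vectors satisfy (2), except with probability $(2rR+N)e^{-L}\le e^{-L/2}$. Assume this event. For $X^\circ$ and $\mathcal I$ as in (c), at all times

$$
\sum_{i\in\mathcal I}y_i\le\langle M,X^\circ\rangle\le\operatorname{Tr}X^\circ.\tag{4}
$$

The matrix $GG^\top$ is $\gamma/L$ times the sum of the matrices $Y$. Hence the final state is $z_i=\frac L\gamma(1-\langle B_i,GG^\top\rangle)$. A violated constraint therefore ends with $y_i>1$, and (4) gives (c).

For (b), put $\omega=\min\{\mathrm{OPT}_B,\bar mL\}$. By (4) and Lemma B.1(a), we always have $\sum_iy_i\le\omega$. The nonnegative potential $\sum_i\Phi(z_i)$ starts at $\sum_iy_i\le\omega$. The closing step of each phase raises it by at most $\eta\omega$. Its total decrease during the rounds is thus at most $(1+R\eta)\omega$.

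Average (2) within each round, apply (1), and sum over the rounds. This gives

$$
(1-2\gamma)\frac L\gamma\|G\|_F^2\le\Big(1+L+\frac L\gamma\Big)\omega+\frac{8rLT}\theta .
$$

Multiplying by $\gamma/L$ proves (b). ∎

**Lemma B.6 (Implementation).** On every input, Algorithm 1 can be simulated within total variation distance $\xi$ in worst-case time polynomial in $m,r,1/\gamma,L$ and $\log(1/\xi)$.

*Proof.* Safety is tested exactly by symmetric Gaussian elimination. Vectors are drawn only in safe states, where the condition number is at most $6/\gamma$. Draw each one by Lemma A.1(e) with error $\xi/(2N)$.

Return $\bot$ if some vector has $\gamma\theta\|g\|^2>4^LN/\xi$. By Lemma B.2(b) and Markov's inequality, an exact run meets such a vector with probability at most $\xi/2$. For $h=2\gamma g$ and $\mu=\theta\gamma$, the quantity $\|\nabla W(0)\|^2/\mu$ equals $4\gamma\theta\|g\|^2$. Its logarithm is therefore polynomially bounded in every call to the sampler. ∎

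### B.2 Privacy Guarantee of Nonlinear Inverse Iteration

Let $D'$ be the input $D$ with one more matrix $B_0$. A *transcript* is a sequence of $N$ vectors. Given a transcript, the successive values of $z_i$ depend only on $B_i$, so they agree for the constraints common to $D$ and $D'$.

Fix a transcript prefix. Let $\pi$ and $\pi'$ be the densities of the next vector under $D$ and $D'$, and put $F=\theta f_0/2\ge0$. Then

$$
\frac{\pi'(g)}{\pi(g)}=\frac{e^{F(g)}}{\mathbb E_\pi e^F}.\tag{5}
$$

The value $\Phi(z_0)$ starts below $1$, stays nonnegative, and rises by at most $\eta L$ per phase. By (1), along every transcript the values of $F$ sum to

$$
\sum F\le\frac\theta2L^2(1+R\eta L)\le\frac{\theta\Gamma}2.\tag{6}
$$

**Lemma B.7 (One-sided privacy).** For every event $E$ that does not contain $\bot$, the output of Algorithm 1 satisfies $\Pr_{D'}[E]\le e^{\theta\Gamma/2}\Pr_D[E]$.

*Proof.* The density of a complete transcript is the product of its $N$ conditional densities, times the indicator that all safety tests pass. At every step, the matrix $M$ under $D'$ exceeds that under $D$ by $y_0B_0\succeq0$. So the indicator for $D'$ is at most the indicator for $D$. The denominator in (5) is at least $1$, and (6) bounds the product of the numerators. ∎

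**Lemma B.8 (Approximate privacy).** Let $\epsilon\le1$. Suppose every admissible matrix has $\|B_i\|\le b$, and put $\kappa=Lb/\gamma$. If

$$
\kappa\le\frac\epsilon{8L}\qquad\text{and}\qquad\kappa\theta\Gamma\le\frac{\epsilon^2}{8L},
$$

then Algorithm 1 is $(\epsilon,2e^{-L/2})$-private.

*Proof.* We use Herbst's argument (see [BGL14]). Consider a step at which the state of $D$ is safe. Write $q=g^\top B_0g$ and $u=q/\ell_0$. Concavity of $\psi$ gives $f_0\ge y_0q\psi'(u)$. Hence

$$
\|\nabla f_0\|^2=4y_0^2\psi'(u)^2\|B_0g\|^2\le4Lb\,f_0,\qquad\text{so}\qquad\|\nabla F\|^2\le2\theta Lb\,F.
$$

Let $\Lambda(t)=\log\mathbb E_\pi e^{tF}$, which is nondecreasing. Lemma A.1(b), applied to $e^{tF/2}$, gives $t\Lambda'(t)-\Lambda(t)\le\kappa t^2\Lambda'(t)$. Therefore the function $\Lambda(t)(1/t-\kappa)$, extended continuously at $0$, is nonincreasing on $\mathbb R$.

Put $\lambda=2L/\epsilon$ and $c=4\kappa\lambda^2$. Then $\lambda\ge1$ and $\kappa(1+\lambda)\le1/2$. Define

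$$
t_+=\frac{1+\lambda}{1+\kappa(1+\lambda)}\ge\max\{1,\,1+\lambda-c\},\qquad t_-=\frac\lambda{1-\kappa(1+\lambda)}\le\lambda+c .
$$

These satisfy $1/t_+-\kappa=1/(1+\lambda)$ and $1/t_-+\kappa=(1-\kappa)/\lambda$. Comparing the nonincreasing function at $-t_-$, $1$ and $t_+$ yields

$$
\Lambda(1+\lambda-c)\le\Lambda(t_+)\le(1+\lambda)\Lambda(1),\qquad\Lambda(-\lambda-c)\le\Lambda(-t_-)\le-\lambda\Lambda(1).
$$

By (5), these inequalities say that

$$
\mathbb E_{\pi'}\big[(\pi'/\pi)^\lambda e^{-cF}\big]\le1,\qquad\mathbb E_\pi\big[(\pi/\pi')^\lambda e^{-cF}\big]\le1 .
$$

Run the algorithm on either input. Until the run stops, the state of $D$ is safe. So the product of the corresponding factors over the steps is a nonnegative supermartingale. By Markov's inequality and (6), with probability at least $1-e^{-L}$ the sum of the log-likelihood ratios against the other input is at most

$$
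\frac{L+c\,\theta\Gamma/2}\lambda=\frac\epsilon2+\frac{4L\kappa\theta\Gamma}\epsilon\le\epsilon .
$$

It remains to handle the safety tests. The two matrices $M$ differ in norm by at most $Lb=\gamma\kappa\le2\eta$. By Theorem B.5(a), with probability at least $1-e^{-L/2}$ the transcript passes every test for both inputs. Outside an event of probability $2e^{-L/2}$, the transcript is therefore complete and its density ratio is at most $e^\epsilon$. ∎

### B.3 Application I: Private Solver for Covering SDP

We first estimate the scale of the optimum. The algorithm receives an arbitrarily loose public bound $U\ge\mathrm{OPT}$, which affects only its running time. For example, if the input entries have at most $b$ bits, then $U=r2^{O(b)}$ works, since $\mathrm{OPT}\le r/\min_i\operatorname{Tr}A_i$. Put

$$
s_0=\frac1\epsilon\log\frac{\log(4\,\mathrm{OPT})}\beta .
$$

**Lemma B.9 (Private scale).** There is an $(\epsilon/2)$-private algorithm, with running time polynomial in $m,r,\log U$, that outputs a number $V\ge1$. On a nonempty feasible instance, with probability at least $1-\beta/4$, we have $V\le2\,\mathrm{OPT}$, and some $X^\circ\succeq0$ of trace at most $2V$ satisfies all but $O(s_0)$ constraints.

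*Proof.* For $0\le j\le\lceil\log_2U\rceil$, let

$$
d_j=\min\Big\{\sum_i(1-\langle A_i,X\rangle)_+:\ X\succeq0,\ \operatorname{Tr}X\le2^j\Big\}.
$$

Each summand lies in $[0,1]$, so $d_j$ has sensitivity $1$. The ellipsoid method computes a value $\hat d_j\in[d_j,d_j+1]$, which has sensitivity $2$. Apply Lemma 3.3 to these values with privacy parameter $\epsilon/2$ and thresholds

$$
t_j=1+\frac{48}\epsilon\log\frac{4(j+1)}\beta .
$$

Output $V=2^j$ for the released index, or for the last index if none is released.

By the Laplace tail bound, with probability at least $1-\beta/4$ we have $|\nu|+|\nu_j|\le t_j-1$ for all $j$. On this event, an index $j\le\lceil\log_2\mathrm{OPT}\rceil$ is released, because $d_j=0$ once $2^j\ge\mathrm{OPT}$. The released index has $d_j\le2t_j$. Its minimizer $X$ has $\langle A_i,X\rangle<1/2$ for at most $4t_j=O(s_0)$ constraints. Take $X^\circ=2X$. ∎

Let $\Omega$ be the set of $r\times N$ matrices with entries in $2^{-L}\mathbb Z\cap[-2^L,2^L]$. Then $\log|\Omega|\le2LrN$.

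> **Algorithm 2: Purely private covering SDP solver.**
>
> 1. Compute $V$ by Lemma B.9. Set $\theta=1/\Gamma$, $S=8rT/\theta$ and $p=\epsilon/(8L)$.
> 2. Delete the constraints with $\operatorname{Tr}A_i>r/(\gamma V)$. For the others, set $B_i=(V/S)A_i$.
> 3. Run $L$ independent *trials*. With probability $1/2$, a trial returns $\bot$. Otherwise it keeps each $B_i$ independently with probability $p$, and runs Algorithm 1 on the kept matrices.
> 4. Let $G$ be the first result other than $\bot$. Round the entries of $G/\sqrt S$ toward zero to multiples of $2^{-L}$, obtaining $\widehat G$. If there is no such $G$, or if $\widehat G\notin\Omega$, set $\widehat G=0$.
> 5. With probability $\beta/4$, replace $\widehat G$ by a uniform element of $\Omega$.
> 6. Return $X=\dfrac V{1+9\gamma}\Big(\widehat G\widehat G^\top+\dfrac\gamma rI\Big)$.

Each call to Algorithm 1 is implemented by Lemma B.6 with error $\xi/L$, where $\xi=\epsilon\beta/(64|\Omega|)$.

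**Theorem B.10 (Formal version of Theorem 5.1).** Let $\epsilon\in(0,1]$ and $\alpha,\beta\in(0,1)$. Algorithm 2 is $\epsilon$-private. Its worst-case running time is polynomial in $m,r,1/\alpha$ and $\log(\bar mU/(\epsilon\beta))$. On every nonempty covering SDP with $\mathrm{OPT}\le U$, with probability at least $1-\beta$ it returns an $(\alpha,s)$-solution, where

$$
s=O\Big(\frac r{\epsilon\alpha^3}\log^{13}\frac{2\bar mr}{\alpha\beta}+s_0\Big).
$$

*Proof.* The running time follows from Lemmas B.6 and B.9, since $\log(1/\xi)$ is polynomially bounded.

*Privacy.* Fix $V$. Step 2 maps neighbors to neighbors or to equal inputs. First suppose that Algorithm 1 is run exactly.

Let $\mathcal M_0$ be a trial without subsampling, and let $D'$ be $D$ with one more matrix. For every event $E$,

$$
\Pr[\mathcal M_0(D')\in E]\le2\Pr[\mathcal M_0(D)\in E].
$$

Away from $\bot$, this is Lemma B.7 with $e^{\theta\Gamma/2}=\sqrt e<2$. At $\bot$, it holds because $\bot$ has probability at least $1/2$ on every input.

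Now include subsampling, following [GKK+24], and condition on the kept subset of $D$. The extra matrix is kept with probability $p$. So its presence multiplies the probability of any event by a factor in $[1-p,1+p]$. A trial is therefore $2p$-private, and steps 3–5 are $(\epsilon/4)$-private.

Step 5 gives each element of $\Omega$ probability at least $\beta/(4|\Omega|)$. The implementation changes each probability by at most $\xi$, hence by a factor in $[1-\epsilon/16,1+\epsilon/16]$. So the implemented steps are $(\epsilon/2)$-private. Composition with Lemma B.9 gives $\epsilon$-privacy.

*The good event.* Assume the conclusion of Lemma B.9 and fix $V$. Let $\mathcal I$ be the set of undeleted constraints satisfied by $X^\circ$. For $Z\in\Omega$, define

$$
\mathrm{Bad}(Z)=\{i\in\mathcal I:\ V\langle A_i,ZZ^\top\rangle<(1-\gamma)^2\}.
$$

If $|\mathrm{Bad}(Z)|\ge16S/p$, a Chernoff bound shows that a subsample keeps more than $2S$ of its elements, except with probability $e^{-2S}$. Since $|\Omega|\le e^S$, this holds for all such $Z$ and all subsamples, except with probability $Le^{-S}$.

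Assume also that some trial calls Algorithm 1, that all calls satisfy Theorem B.5, and that step 5 makes no replacement. Including the simulation error, the total failure probability is at most

$$
\beta/4+Le^{-S}+2^{-L}+Le^{-L/2}+\beta/4+\xi\le\beta .
$$

*Trace.* Theorem B.5(b) gives $\|G\|_F^2/S\le2\bar mL\le4^L$, so the rounded matrix lies in $\Omega$. Every subsample has $\mathrm{OPT}_B\le(S/V)\,\mathrm{OPT}$, and rounding does not increase the Frobenius norm. Since $V\le2\,\mathrm{OPT}$ and $\gamma\le1/14$,

$$
V\|\widehat G\|_F^2\le\frac{(1+2\gamma)\mathrm{OPT}+\gamma V}{1-2\gamma}\le(1+7\gamma)\,\mathrm{OPT}.
$$

Adding $\gamma V\le2\gamma\,\mathrm{OPT}$ and dividing by $1+9\gamma$ shows that $\operatorname{Tr}X\le\mathrm{OPT}$.

*Violations.* Apply Theorem B.5(c) to $(S/V)X^\circ$ in the trial that produced $G$. All but $2S$ of the kept indices in $\mathcal I$ have $\|B_i^{1/2}G\|_F\ge1$. For these indices,

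$$
\|(VA_i)^{1/2}\widehat G\|_F\ge1-\sqrt{r/\gamma}\cdot2^{-L}\sqrt{rN}\ge1-\gamma .
$$

Thus this trial kept at most $2S$ elements of $\mathrm{Bad}(\widehat G)$, and so $|\mathrm{Bad}(\widehat G)|<16S/p$.

Every other index in $\mathcal I$ has $\langle A_i,X\rangle\ge(1-\gamma)^2/(1+9\gamma)\ge1-\alpha$. Every deleted constraint receives at least $1/(1+9\gamma)\ge1-\alpha$ from the identity term. So at most $16S/p+O(s_0)$ constraints are violated by more than $\alpha$. Finally, $S/p=64rT\Gamma L/\epsilon=O(rL^{13}/(\epsilon\gamma^3))$. ∎

**Theorem B.11 (Formal version of Theorem 5.2).** Let $\epsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$. There is an $(\epsilon,\delta)$-private algorithm with running time polynomial in $m,r,1/\alpha$ and $\log(\bar mU/(\epsilon\beta\delta))$. On every nonempty covering SDP with $\mathrm{OPT}\le U$, with probability at least $1-\beta$ it returns an $(\alpha,s)$-solution, where

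$$
s=O\Big(\frac{\sqrt{r\cdot\min\{\mathrm{OPT},r/\alpha\}}}{\epsilon\alpha^2}\log^7\frac{2\bar mr}{\alpha\beta\delta}+s_0\Big).
$$

*Proof.* Compute $V$ by Lemma B.9, and set

$$
w=\min\{V,r/\gamma\},\qquad S=\frac{16L}\epsilon\sqrt{wrT\Gamma/\gamma},\qquad\theta=\frac{8rT}S\le e^L .
$$

Perform step 2 of Algorithm 2. Run Algorithm 1 once on all remaining matrices, with simulation error $e^{-L}$. Then perform step 6 with $\widehat G=G/\sqrt S$, or with $\widehat G=0$ if the result is $\bot$.

Every remaining matrix has $\|B_i\|\le w/S$, so Lemma B.8 has $\kappa=Lw/(\gamma S)$. The choice of $S$ gives $\kappa\theta\Gamma=\epsilon^2/(32L)$. Since $w\le r/\gamma$ and $T\Gamma\ge L^2/\gamma^2$, it also gives $\kappa\le\epsilon/(16L)$. These are the hypotheses of Lemma B.8 with $\epsilon/2$ in place of $\epsilon$. The simulation adds at most $(1+e)e^{-L}$ to the second privacy parameter, which stays below $\delta$. Composition with Lemma B.9 gives $(\epsilon,\delta)$-privacy.

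The conclusions of Lemma B.9 and Theorem B.5 hold together with probability at least $1-\beta$. The trace bound then follows as in Theorem B.10. Theorem B.5(c), applied to $(S/V)X^\circ$, bounds the violations by $2S+O(s_0)$. Finally, $S=O(L^7\sqrt{rw}/(\epsilon\gamma^2))$ and $V\le2\,\mathrm{OPT}$. ∎

### B.4 Application II: Private Solver for Covering SCP

We assume that $\mathcal J$ is given as a direct sum of simple algebras. To a summand of $r\times r$ Hermitian matrices over $\mathbb F$, assign the number $dr$, where $d=\dim_{\mathbb R}\mathbb F$. To any other summand, assign its dimension. Let $n(\mathcal J)$ be the sum of these numbers. The table compares it with the values of $k_C$ listed in [SXZ25], and shows that $n(\mathcal J)\le2k_C$.

| Simple algebra | $k_C$ | $n(\mathcal J)$ |
|---|---|---|
| $\mathbb R$ | $1$ | $1$ |
| $r\times r$ Hermitian matrices, $r\ge2$ | $d(r-1)+1$ | $dr$ |
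| Spin factor $\mathbb R\times\mathbb R^q$ | $q$ | $q+1$ |
| Albert algebra | $17$ | $27$ |

**Theorem B.12 (Formal version of Theorem 5.3).** Theorems B.10 and B.11 hold for covering SCPs over any EJA $\mathcal J$, with $n=n(\mathcal J)$ in place of $r$.

*Proof.* Define a homogeneous quadratic map $Q:\mathbb R^n\to\mathcal K$ one summand at a time. For a matrix summand, use $u\mapsto uu^*$ on $\mathbb F^r\cong\mathbb R^{dr}$. For any other summand, use $u\mapsto u\circ u$ in orthonormal coordinates. Then $\operatorname{Tr}Q(u)=\|u\|^2$. By the spectral theorem and the definition of $\mathcal K$, every element of $\mathcal K$ is a sum of values of $Q$.

Since $Q$ is quadratic, there is a linear map $\mathcal Q$ from the symmetric $n\times n$ matrices to $\mathcal J$ with $\mathcal Q(uu^\top)=Q(u)$. It preserves traces and maps the positive semidefinite cone onto $\mathcal K$.

Put $A_i=\mathcal Q^*(a_i)$. By self-duality, $u^\top A_iu=\langle a_i,Q(u)\rangle$ lies in $[0,\|u\|^2]$. So the $A_i$ define a covering SDP with the same optimum, and $\mathcal Q$ maps its $(\alpha,s)$-solutions to those of the SCP. The reduction treats each constraint separately, so it preserves neighbors. ∎

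## C Lower Bounds

The following bounds use the standard reconstruction and packing arguments [DR14, HT10]. Chu and Zhang [CZ26] prove related bounds for general SCPs.

**Theorem C.1.** There is an absolute constant $c>0$ with the following property. Let $r\ge2$, $\alpha\le c$ and $\epsilon+\delta\le1/10$. Let $s\ge0$ be an integer and let $\bar m\ge\max\{r^3/\epsilon,s+1\}$. Suppose an $(\epsilon,\delta)$-private algorithm returns an $(\alpha,s)$-solution with probability at least $0.9$ on each covering SDP in the class named below.

- (a) For the class $r/2\le\mathrm{OPT}\le r$, even with $\mathrm{OPT}$ public, $s\ge c\,r\min\{r,\alpha^{-2}\}/(\epsilon+\delta)$.
- (b) For the class $\mathrm{OPT}=1$, if $\delta=0$, then $s+1\ge(cr-1)/\epsilon$.
- (c) For the class $\mathrm{OPT}\le U$, with $U\ge4$ and $\mathrm{OPT}$ not public, if $\delta=0$, then $s+1\ge(\log\log U-1)/\epsilon$.

*Proof.* (a) For an absolute constant $C\ge1$, a uniform sign matrix $\sigma\in\{\pm1\}^{b\times b}$ has $\|\sigma\|\le C\sqrt b$ with probability at least $0.99$ [Ver18, Theorem 4.4.5]. Put

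$$
b=\big\lfloor\min\{r/2,(10C\alpha)^{-2}\}\big\rfloor,\quad k=\Big\lfloor\frac r{2b}\Big\rfloor,\quad n=kb^2,\quad t=\Big\lfloor\frac1{10(\epsilon+\delta)}\Big\rfloor .
$$

It suffices to rule out $s\le tn/8$.

Take $k$ disjoint blocks of $2b$ coordinates. Include $tn$ copies of the constraint $X_{jj}\ge1$ for each of these coordinates. For each block, independently draw a sign matrix $\sigma$ conditioned on the norm bound. For each pair $(j,l)$, with $j$ in the first half of the block and $l$ in the second, include $t$ copies of the constraint matrix

$$
\frac{(e_j+\sigma_{jl}e_l)(e_j+\sigma_{jl}e_l)^\top}{2(1+10\alpha)} .
$$

The matrix with diagonal blocks $\begin{pmatrix}I&10\alpha\sigma\\10\alpha\sigma^\top&I\end{pmatrix}$ is feasible. Hence $\mathrm{OPT}=2bk\in[r/2,r]$.

Let $X$ be an $(\alpha,s)$-solution with $s\le tn/8$. Its diagonal entries in the blocks are all at least $1-\alpha$, and their average is at most $1$. By Markov's inequality, at most $n/8$ of the $n$ pairs have $(X_{jj}+X_{ll})/2>1+7\alpha$. At most $n/8$ pairs have their constraint violated by more than $\alpha$. Every other pair satisfies

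$$
\sigma_{jl}X_{jl}\ge(1-\alpha)(1+10\alpha)-1-7\alpha>0 .
$$

So the output recovers an expected fraction at least $0.9\cdot\frac34=0.675$ of the signs.

On the other hand, flipping one sign takes $2t$ insertions and deletions. This moves the output law by at most $2t(\epsilon+\delta)\le0.2$ in total variation. If the block containing that sign were unconditioned, the sign would be recovered with probability at most $0.6$. Conditioning raises this to at most $0.6/0.99<0.675$, a contradiction.

(b, c) Suppose $n$ instances, each with $s+1$ constraints, have pairwise disjoint sets of $(\alpha,s)$-solutions. Comparing each with the empty instance by group privacy gives $0.9\,n\,e^{-\epsilon(s+1)}\le1$.

For (b), take $n\ge e^{cr}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. The instance for $v$ consists of $s+1$ copies of $vv^\top$. A solution has $\operatorname{Tr}X\le1$ and $v^\top Xv\ge1-\alpha>3/4$. Two different vectors satisfy $\|vv^\top+v'v'^\top\|\le3/2$, so the solution sets are disjoint.

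For (c), use $s+1$ copies of $4^{-j}e_1e_1^\top$ for each integer $0\le j\le\log_4U$. A solution has trace in $[(1-\alpha)4^j,4^j]$, and these intervals are disjoint. ∎
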